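# One-Bit Quantization Along Frame Paths Without Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sample a fixed path in $\mathbb R^d$ at $N$ equally spaced points, replace the frame coefficients of a vector by signs, and reconstruct with the canonical dual frame. Inputs stay below full scale, and the encoder may see all coefficients. For a $C^\infty$ path, the optimal error decays faster than every power of $N$ if and only if no coordinate of the path is a polynomial. Each prescribed power is then attained in linear time, without terminating the path. Analytic paths that satisfy a lower bound on their derivatives admit the error $\exp(-N^c)$. For closed analytic paths without a constant coordinate and prime $N$, we prove the nonconstructive bound $\exp(-c\sqrt N)$, and show that the exponent $1/2$ is optimal for this class.

## 1. Introduction

Redundancy allows a vector to be recovered accurately from very coarse coefficients. The simplest decoder inserts the quantized coefficients into the usual frame expansion. For frames sampled from a smooth path, however, higher-order sigma-delta modulation loses its advantage under this decoder, because summation by parts leaves boundary terms.

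Bodmann, Paulsen and Abdulbaki [BPA07] removed these terms by letting the path end at the zero vector to order $K$. They obtained the error $O(N^{-K})$, with an alphabet that grows with $K$ and with frames that cannot have unit norm. Without termination, the order $N^{-2}$ was reached in special cases [BPY06, GKK19], and there are lower bounds for sigma-delta schemes of higher order [LPY10]. Faster rates have come from changing the decoder [BLPY10, CG17] or from designing a special frame for each $N$ [KSW12]; see the survey [CGKSY15]. Here we keep the frame and the decoder, and ask which paths permit high accuracy.

Let $\mathcal E_N(f)$ be the optimal worst-case one-bit error for a path $f$, with inputs of amplitude at most $\mu<1$. A *coordinate* of $f$ is a function $\langle f,u\rangle$ with $\|u\|=1$. If $f^{(K-1)}$ is absolutely continuous and no coordinate is a polynomial of degree less than $K$, we show that
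$$\mathcal E_N(f)=O(N^{-K-1}).$$
Every $K$th-order zero-terminated path of [BPA07] satisfies this hypothesis, and so do the unit-norm harmonic paths in even dimensions. The encoder is first-order sigma-delta modulation with $O(\log N)$ positions set aside for corrections. Conversely, a polynomial coordinate forces a polynomial lower bound. This characterizes the $C^\infty$ paths that allow every order of accuracy.

For analytic paths and large $N$ we prove
$$\mathcal E_N(f)\le e^{-N^c}\quad\text{if $f$ is tame},\qquad \mathcal E_N(f)\le e^{-c\sqrt N}\quad\text{if $f$ is tame and closed, and $N$ is prime}.$$
Tameness is a lower bound on derivatives. It holds for closed analytic paths without a constant coordinate. It also holds for analytic solutions of linear differential equations with polynomial coefficients, provided no coordinate is a polynomial. In the second estimate, $\sqrt N$ cannot be replaced by a function that grows faster than $\sqrt{N\log N}$. That estimate rests on a new covering theorem: a convex body of volume at least $e^n$, invariant under a rationally irreducible subgroup of $GL_n(\mathbb Z)$, meets every translate of $\mathbb Z^n$.

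Our encoders are not causal and need exact output levels, unlike those of [BPA07], and our constants depend on the path. For tame paths, a fully explicit polynomial-time encoder reaches $N^{-c\log N}$. The bound $e^{-N^c}$ uses sign patterns supplied by the pigeonhole principle, and the bound $e^{-c\sqrt N}$ is an existence statement. We do not determine the best exponent for open paths or composite $N$.

Section 2 describes the encoder and treats finite smoothness. Section 3 lets the order grow with $N$. Section 4 contains the covering theorem and the results on closed paths.

## 2. Encoding to any prescribed order

**Definition 2.1.** A **frame path** is a continuous map $f:[0,1]\to\mathbb R^d$ whose values span $\mathbb R^d$. Put $f_j=f(j/N)$ and $S_N=\sum_{j=1}^Nf_jf_j^T$. Fix $0<\mu<1$, and let $X$ be the set of $x$ with $|\langle x,f(t)\rangle|\le\mu$ for all $t$. The **one-bit error** is
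$$\mathcal E_N(f)=\sup_{x\in X}\ \min_{q\in\{\pm1\}^N}\Big\|x-S_N^{-1}\sum_{j=1}^Nq_jf_j\Big\|.$$

Since $S_N/N$ converges to a positive definite matrix, this is defined for large $N$. We do not require tightness. When the frame is tight, as in [BPA07], $S_N$ is scalar and the frame itself performs the reconstruction.

Throughout, $N$ is sufficiently large. Positive constants $c,C$ may depend on $f$, $\mu$ and a prescribed order $K$. Running times count real arithmetic operations, comparisons and evaluations of $f$.

**2.1. Sigma-delta encoding with reserved positions.**

**Lemma 2.2.** *Let $f$ be a frame path of bounded variation, and put $B=\operatorname{Var}f+\max\|f\|$. There is $c>0$ such that for $J\subset\{1,\dots,N\}$ with $|J|\le cN$ and $x\in X$, one can compute in $O(N)$ operations signs $q_j$, $j\notin J$, for which*
$$r=S_Nx-\sum_{j\notin J}q_jf_j\quad\text{satisfies}\quad\|r\|\le B.$$

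*Proof.* Let $S'=\sum_{j\notin J}f_jf_j^T$ and $y_j=\langle (S')^{-1}S_Nx,f_j\rangle$. Then $\sum_{j\notin J}y_jf_j=S_Nx$. For small $c$, the matrix $(S')^{-1}S_N$ is close to the identity. As $X$ is bounded, this gives $|y_j|\le1$.

Run through the indices outside $J$, starting with the state $u=0$. Set $q_j=\operatorname{sign}(u+y_j)$, with $\operatorname{sign}0=1$, and replace $u$ by $u+y_j-q_j$. The state stays in $[-1,1]$, and summation by parts gives the bound. $\square$

The reserved positions remove $r$ by successive approximation.

**Definition 2.3.** A **ladder** with ratio $\Lambda\ge1$ and integer width $Q\ge2\Lambda$ consists of bases $b_{i,1},\dots,b_{i,d}$ for $0\le i\le T$, and vectors $w_{i,\alpha,l}$ for $0\le l<Q$, such that
$$\|\cdot\|_{i+1}\le\Lambda\|\cdot\|_i,\qquad\|w_{i,\alpha,l}-b_{i,\alpha}\|_i\le\frac1{2d\Lambda}.$$
Here $\|\cdot\|_i$ is the maximum norm in the $i$th basis. We call $i$ a **rung**.

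**Lemma 2.4.** *If $\|r\|_0\le Q$, then one can find signs with $\|r-\sum\pm w_{i,\alpha,l}\|_T\le Q$ in $O((T+1)Q)$ operations.*

*Proof.* Suppose the current residual has $i$th norm at most $Q$. Each of its coefficients in the $i$th basis is within $1$ of a sum of $Q$ signs. Use these signs on rung $i$. The new residual has $i$th norm at most $1+Q/(2\Lambda)\le Q/\Lambda$, so its next norm is at most $Q$. $\square$

**Definition 2.5.** A **pattern** of length $m$ is a nonzero vector $v=(v_0,\dots,v_{m-1})$ with entries in $\{0,\pm1\}$. Its **order** is the least $\kappa\ge0$ with $\sum_nv_nn^\kappa\ne0$. We write
$$\Delta_vf(s,h)=\sum_nv_nf(s+nh).$$

The order is less than $m$, by the Vandermonde determinant. Our ladder vectors will be sums $\Delta_vf(s,h)$ that use pairwise disjoint sets of samples. A choice of signs in Lemma 2.4 then assigns $\pm1$ to every sample that occurs with a nonzero coefficient. These samples form the set $J$.

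**2.2. Estimates for the one-bit error.**

**Theorem 2.6.** *Let $K\ge1$, and let $f$ be a frame path with $f^{(K-1)}$ absolutely continuous. If no coordinate of $f$ is a polynomial of degree less than $K$, then $\mathcal E_N(f)\le CN^{-K-1}$. The bound is attained in $O(N)$ operations, with $O(\log N)$ reserved positions.*

*Proof.* The vectors $f^{(K)}(s)$, taken where they exist in $(0,1)$, span $\mathbb R^d$. Otherwise the $K$th derivative of some coordinate would vanish almost everywhere. Choose $s_1,\dots,s_d$ at which they form a basis.

Let $v$ be the Prouhet–Thue–Morse pattern, the coefficient sequence of $\prod_{i<K}(z^{2^i}-1)$. It has length $2^K$ and order $K$. Taylor's formula with Peano remainder gives
$$\Delta_vf(s,h)=2^{K(K-1)/2}h^Kf^{(K)}(s_\alpha)+o(h^K)\tag{1}$$
as $h\to0$, uniformly for $|s-s_\alpha|\le(2^K+1)h$.

Use the main terms in (1) as the basis belonging to $h$, and put $\Lambda=2^K$. Choose $h_0$ so small that for $h\le h_0$ the remainder has norm at most $1/(2d\Lambda)$ in this basis. We also require that the intervals of radius $2^{K+1}h_0$ about the $s_\alpha$ be disjoint and lie in $(0,1)$. Next choose $Q\ge2\Lambda$ so that vectors of length at most $B$ have norm at most $Q$ whenever $h\ge h_0/2$. Both choices are independent of $N$.

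The rungs correspond to $h=p/N$, where $p$ decreases through the powers of two in $[Q,h_0N]$. For the vector with indices $\alpha,l$, place the pattern at
$$\lfloor Ns_\alpha\rfloor+(2^K+n)p+l,\qquad0\le n<2^K.$$
These sets are disjoint. Indeed, the offsets lie in $[2^Kp,2^{K+1}p)$, and different $l$ give different residues modulo $p$. We have thus built a ladder on $O(\log N)$ positions.

On its last rung $p<2Q$. Lemmas 2.2 and 2.4 therefore leave a residual $O(N^{-K})$, and $\|S_N^{-1}\|\le C/N$. $\square$

The theorem covers paths with $f(1)=\dots=f^{(K-1)}(1)=0$, since a polynomial of degree less than $K$ with a zero of order $K$ vanishes identically.

**Lemma 2.7.** *Let $g=\langle f,u\rangle$ be a coordinate. If a number $t$ with $|t|\le cN$ has distance at least $\delta$ from every sum $\sum_jq_jg(j/N)$, then $\mathcal E_N(f)\ge c\delta/N$.*

*Proof.* For small $c$, the vector $x=tS_N^{-1}u$ lies in $X$. Every reconstruction $\tilde x$ satisfies $|\langle S_N(x-\tilde x),u\rangle|\ge\delta$, and $\|S_N\|\le CN$. $\square$

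For the coordinate $t^K$, all sums lie in $N^{-K}\mathbb Z$. Hence the exponent in Theorem 2.6 is optimal for the path $(t^K,\dots,t^{K+d-1})$.

**Corollary 2.8.** *For a $C^\infty$ frame path, $\mathcal E_N(f)$ decays faster than every power of $N$ if and only if no coordinate is a polynomial.*

*Proof.* Sufficiency follows from Theorem 2.6. If a coordinate has degree $k$, its signed sums are determined by the integers $\sum_jq_jj^i$ for $0\le i\le k$. They take at most $3^{k+1}N^{(k+1)(k+2)/2}$ values. Applying Lemma 2.7 to the largest gap in $[-cN,cN]$ gives $\mathcal E_N(f)\ge cN^{-(k+1)(k+2)/2}$. $\square$

## 3. Analytic frame paths

The estimates of [BPA07] involve the largest directional variation of a path. The smallest one is relevant here.

**Definition 3.1.** Put
$$V_-^{(k)}(f)=\min_{\|u\|=1}\int_0^1|\langle f^{(k)}(t),u\rangle|\,dt.$$
A frame path is **tame** if it is analytic on a neighborhood of $[0,1]$ and there is $A>0$ with $V_-^{(k)}(f)\ge(k+1)^{-Ak}$ for all $k\ge1$. It is **closed analytic** if it extends to an analytic function of period one on $\mathbb R$.

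We use the classical two-constants theorem in the following form. Given a segment $I$ and a compact set $E$ in a plane domain, there is $\theta>0$ such that $\sup_E|\phi|\le(\sup_I|\phi|)^\theta$ for every holomorphic $\phi$ bounded by one on that domain.

**3.1. Examples of tame paths.**

**Example 3.2 (Closed paths).** A closed analytic path without a constant coordinate is tame. For $k\ge1$, the $k$th derivative of each coordinate $g$ has a zero, so $\int|g^{(k)}|\le\int|g^{(k+1)}|$. Thus $V_-^{(k)}\ge V_-^{(1)}>0$.

**Example 3.3 (Solutions of differential equations).** Suppose $f$ is analytic, has no polynomial coordinate, and has components that satisfy nontrivial homogeneous linear differential equations with polynomial coefficients. This allows algebraic, exponential, trigonometric and Bessel functions. Then $f$ is tame.

Indeed, all coordinates $g$ satisfy a common equation of this kind. Their Taylor coefficients at zero therefore obey one recurrence $\sum_{i=0}^rp_i(n)a_{n+i}=0$ with polynomial coefficients, where $p_0(n)p_r(n)\ne0$ for $n\ge n_0$. The vector $(a_{n_0},\dots,a_{n_0+r-1})$ is nonzero because $g$ is not a polynomial. By compactness, its length is bounded below independently of $g$.

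Running the recurrence backwards gives $\max_{i<r}|a_{k+i}|\ge k^{-Ck}$ for large $k$. The function $\phi=g^{(k)}/k!$ is bounded by $C^k$ on a fixed complex neighborhood of $[0,1]$, and has Taylor coefficients $\binom{k+i}{i}a_{k+i}$. Cauchy's estimate and the two-constants theorem yield $\max_{[0,1]}|\phi|\ge k^{-Ck}$. Since $|\phi'|\le C^k$, a bound of the same form holds for $\int|\phi|$. For the finitely many remaining $k$, compactness gives $V_-^{(k)}>0$.

**Remark 3.4.** Analyticity and the absence of polynomial coordinates do not imply any fixed superpolynomial rate. Let $\psi(N)>0$ decay faster than every power. Take $d=1$ and $f(t)=\sum_{i\ge1}t^i/M_i$, where $M_i\ge i!$ and $M_i$ properly divides $M_{i+1}$. Given $M_i$, choose $N_i>N_{i-1}$ so that $\delta_i=M_i^{-1}N_i^{-i}\ge N_i^2\psi(N_i)$. Then choose $M_{i+1}\ge8N_i/\delta_i$. For $N=N_i$, all signed sums lie within $\delta_i/4$ of $\delta_i\mathbb Z$. Lemma 2.7 gives $\mathcal E_{N_i}(f)\ge\psi(N_i)$ for large $i$.

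**3.2. Short patterns of controlled order.** The pigeonhole principle yields short patterns of high order [Wri35]. We also need an upper bound on the order. For this we combine a peak polynomial, as in [BEK99], with a geometrically spaced support.

**Lemma 3.5.** *For every $k\ge1$ there is a pattern of length $64k^4$ whose order lies in $[k,23k]$.*

*Proof.* Let $R=2^b$ be the least power of four exceeding $2k^2$, so $R\le8k^2$. The set
$$Y=\{2^a(R+i):0\le a<b,\ 0\le i<R\}$$
has $Rb$ elements, all less than $R^2$. For a subset of $Y$, each power sum of degree $0,\dots,k-1$ is an integer in $[0,R^{2k})$. Since $2^{Rb}>R^{2k^2}$, two subsets have the same power sums. The difference of their indicator functions is a pattern $v$ of order at least $k$.

Put $r=4\sqrt R$, and define a polynomial of degree $2(r-1)<23k$ by
$$P(\cos\vartheta)=\Big(\frac{\sin(r\vartheta/2)}{r\sin(\vartheta/2)}\Big)^4.$$
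Then $P(1)=1$, and $0\le P(t)\le1/(64R^2(1-t)^2)$ on $[0,1)$.

Let $n_*$ be the largest element of the support of $v$. Consecutive elements of $Y$ have ratio at most $1-1/(2R)$. The $j$th element $n$ of $Y$ below $n_*$ therefore satisfies $1-n/n_*\ge\min\{j/(4R),1/2\}$. Consequently,
$$\sum_{n\in Y,\ n<n_*}P(n/n_*)\le\frac{16R^2\pi^2/6+4Rb}{64R^2}<1.$$
So $\sum_nv_nP(n/n_*)\ne0$, and the order is at most $\deg P$. $\square$

**3.3. Estimates for tame paths.** Dilating one pattern moves its output slowly through a wide range of scales. The ranges for successive patterns overlap, which allows us to join them in one ladder.

**Proposition 3.6.** *For each tame $f$ there is $\gamma>0$ with the following property. Put $m=\lfloor N^\gamma\rfloor$, and suppose that for each $k=1,\dots,k_*$ we are given a pattern of length $m$ and order in $[k,23k]$. Then*
$$\mathcal E_N(f)\le N^{-k_*/3}.$$
*The encoder takes $O(N)$ operations, after a preparation of $N^{O(1)}$ operations that does not depend on the input vector.*

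*Proof.* Choose $\rho\le1/4$ and $M\ge1$ so that every coordinate is holomorphic and bounded by $M$ within distance $3\rho$ of $[0,1]$. Note that $k_*<m$.

*Step 1: the range of one pattern.* Let $v$ be the $k$th pattern, $\kappa$ its order, and $g$ a coordinate. By Taylor expansion,
$$|\Delta_vg(s,h)|\le2mM\Big(\frac{mh}{2\rho}\Big)^k\qquad(0\le s\le\tfrac12,\ 0\le h\le\rho/m).\tag{2}$$
We claim that for a constant $C_0$ depending only on $f$,
$$\max_{0\le s\le1/2,\ 0\le h\le\rho/m}|\Delta_vg(s,h)|\ge m^{-C_0k}.\tag{3}$$
Call the left side $\varepsilon$. The function $\Delta_vg(s,z/m)/(mM)$ is holomorphic and bounded by one for $\operatorname{dist}(s,[0,1])<\rho$ and $|z|<2\rho$. Apply the two-constants theorem in $z$ and then in $s$. This bounds the function by $\varepsilon^\theta$ on $[0,1]\times\{|z|\le\rho\}$, where $\theta>0$ depends only on $\rho$. Since $\sum v_nn^\kappa$ is a nonzero integer, Cauchy's estimate for the coefficient of $z^\kappa$ gives
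$$\frac{\max_{[0,1]}|g^{(\kappa)}|}{\kappa!\,m^{\kappa+1}M}\le\rho^{-\kappa}\varepsilon^\theta.$$
Tameness and the bounds $\kappa<m$, $\kappa\le23k$ now prove (3).

*Step 2: a chain of convex bodies.* Chebyshev interpolants of analytic functions converge geometrically. We can therefore compute a polynomial path $\tilde f$ of degree at most $D=\lceil Ck_*\log N\rceil$ with $\|f-\tilde f\|\le N^{-k_*-2}$ on $[0,1]$.

For $k=1,\dots,k_*$ in turn, start with $\bar h=\rho/m$ and multiply repeatedly by $1-1/(4D^2)$, stopping at the first value not exceeding $N^{-1/2}$. Number all the resulting pairs $(k,\bar h)$ by $i=0,\dots,T$. Then $T+1\le4k_*D^2\log N$. For the $i$th pair, with $v$ the $k$th pattern, put
$$G_i=\Delta_v\tilde f,\qquad R_i=[0,\tfrac12]\times[0,\bar h],\qquad\mathcal C_i=\operatorname{conv}(\pm G_i(R_i)).$$
Markov's inequality, applied to each function $\langle G_i,u\rangle$, shows that on $R_i$
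$$\partial_sG_i\in4D^2\mathcal C_i,\qquad\partial_hG_i\in(2D^2/\bar h)\mathcal C_i.\tag{4}$$
If rungs $i$ and $i+1$ use the same pattern, then (4) gives $\mathcal C_i\subset\mathcal C_{i+1}+\frac12\mathcal C_i$. Comparing support functions, we obtain
$$\mathcal C_i\subset2\mathcal C_{i+1}.\tag{5}$$

Take $\gamma$ small. By (3), the first body for the $k$th pattern contains the ball of radius $\frac12m^{-C_0k}$. By (2), its last body lies in the ball of radius $N^{-k/3}$. If $2C_0\gamma<1/3$, then $N^{-k/3}\le\frac12m^{-C_0(k+1)}$. Thus (5) also holds where the pattern changes. In particular, all $\mathcal C_i$ have interior points.

*Step 3: bases.* Set
$$\Lambda=4d,\qquad Q=\lceil8d+4Bm^{C_0}\rceil,\qquad U=(T+1)dQ.$$
Decrease $\gamma$ so that $U\le N^{1/5}$ and $m,D\le N^{1/10}$.

Consider the points $(s,h)\in R_i$ whose entries are multiples of $U/N$ and which satisfy $s+U/N\le1/2$. Each point of $R_i$ is within $2U/N$ of such a grid point in each variable. Also $\bar h\ge\frac12N^{-1/2}$, so $D^2U/(N\bar h)\to0$. As in Step 2, (4) shows that the symmetric convex hull of the grid values of $G_i$ contains $\frac12\mathcal C_i$.

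Choose $d$ grid values $b_{i,1},\dots,b_{i,d}$ whose determinant has maximal modulus. An exhaustive search takes $N^{O(1)}$ operations. By Cramer's rule, all grid values have $i$th norm at most one. Hence the unit ball $\mathcal B_i$ of that norm satisfies
$$\tfrac12\mathcal C_i\subset\mathcal B_i\subset d\,\mathcal C_i.$$
Together with (5), this gives $\|\cdot\|_{i+1}\le\Lambda\|\cdot\|_i$. It also gives $\|r\|_0\le Q$ whenever $\|r\|\le B$.

*Step 4: disjoint copies.* Assign distinct labels $e\in\{1,\dots,U\}$ to the triples $(i,\alpha,l)$. If $b_{i,\alpha}=G_i(s,h)$, put $w_{i,\alpha,l}=G_i(s+e/N,h)$. By (4),
$$\|w_{i,\alpha,l}-b_{i,\alpha}\|_i\le8D^2U/N\le1/(2d\Lambda).$$
We have $h\ne0$, because $G_i(s,0)=0$. The sample indices used by $w_{i,\alpha,l}$ are thus distinct, lie in $\{1,\dots,N\}$, and are congruent to $e$ modulo $U$. So different vectors use disjoint samples, and at most $Um=o(N)$ positions are reserved.

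Lemmas 2.2 and 2.4 leave a residual of length at most $dQN^{-k_*/3}$. Replacing $\tilde f$ by $f$ at the reserved positions adds at most $N^{-k_*-1}$. Applying $S_N^{-1}$ finishes the proof, since $Q=o(N)$. $\square$

**Theorem 3.7.** *If $f$ is tame, then $\mathcal E_N(f)\le\exp(-N^c)$ for some $c>0$ and all large $N$. Given the patterns of Lemma 3.5, this accuracy takes polynomial preparation time and $O(N)$ operations per vector. The accuracy $N^{-c\log N}$ is attained at the same cost with no patterns given in advance.*

*Proof.* Pad the patterns with zeros and apply Proposition 3.6. Lemma 3.5 allows $k_*=\lfloor(m/64)^{1/4}\rfloor$. The explicit Prouhet–Thue–Morse patterns allow $k_*=\lfloor\log_2m\rfloor$. $\square$

For the particular sums $\sum\pm1/n$, Thue–Morse signs are known to produce errors of the form $N^{-c\log N}$ [BMS20].

## 4. Closed analytic frame paths

For a closed path we can use the cyclic symmetry of the samples.

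**4.1. A covering theorem for symmetric bodies.** For $\ell>0$, put
$$\beta(\ell)=\inf_{\lambda>0}\frac{e^\lambda(1-e^{-\lambda\ell})}{\lambda}.$$
Taking $\lambda=1$ shows that $\beta(\ell)<e$. Expanding at $\lambda=0$ shows that $\beta(\ell)<\ell$ when $\ell>2$.

**Theorem 4.1.** *Let $\Gamma\subset GL_n(\mathbb Z)$ be a group with no invariant subspace in $\mathbb Q^n$ other than $0$ and $\mathbb Q^n$. Let $\mathcal K\subset[-\ell/2,\ell/2]^n$ be a $\Gamma$-invariant convex body with $\operatorname{vol}\mathcal K>\beta(\ell)^n$. Then every translate of $\mathcal K$ contains a point of $\mathbb Z^n$.*

In particular, volume $e^n$ always suffices. The base $e$ is optimal: an $\ell^1$ ball of radius just below $n/2$ has volume close to $n^n/n!$, and misses $\mathbb Z^n$ when centered at $(\frac12,\dots,\frac12)$.

Volume criteria without symmetry involve all lattice projections and lose logarithmic factors [RR23, Fla26]. Two quantization levels leave no room for such factors. Our proof creates an isolated singularity from high orders of vanishing, as in work on Fujita's conjecture [AS95, OAI26]. Orders of vanishing are applied to flatness problems in [Fla26]. Uniqueness of an optimal filtration is an idea of Kempf [Kem78], and Lemma 4.3 is an analytic version of a convexity result in [BLXZ23]. We use uniqueness to force the singularity onto an invariant subgroup.

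We need three standard facts about plurisubharmonic (psh) functions.

- **Extension** [OT87]. Let $\Phi$ be psh on a bounded pseudoconvex domain. A holomorphic function on a hyperplane section that is square integrable against $e^{-\Phi}$ has a holomorphic extension that is square integrable against $e^{-\Phi}$ on the domain.
- **Minimum principle** [Kis78]. If $\Phi(z,\operatorname{Re}\zeta)$ is psh on $\Omega\times\{\operatorname{Re}\zeta>0\}$, where $\Omega$ is a pseudoconvex domain, then $\inf_{t>0}\Phi(z,t)$ is psh or identically $-\infty$.
- **Solvability of $\bar\partial$** [Hör65, Theorem 2.2.1′]. On a pseudoconvex domain, let $\psi$ be psh and let $\sigma$ be smooth and strictly psh. If $\chi$ is smooth with compact support and $\int|\bar\partial\chi|^2e^{-\psi}<\infty$, then $\bar\partial h=\bar\partial\chi$ has a solution with $\int|h|^2e^{-\psi-\sigma}<\infty$.

Let $\mathbb T=(\mathbb C\setminus\{0\})^n$, with identity element $\mathbf 1$. For an integer $k\ge1$, let $\mathcal V$ be the span of the monomials $z^a$ with $a\in k\mathcal K\cap\mathbb Z^n$. Its dimension $M$ satisfies $M/k^n\to\operatorname{vol}\mathcal K$.

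**Definition 4.2.** A **weight** is a function $\omega:\mathcal V\setminus\{0\}\to\mathbb R$ for which every set $\{\omega\le t\}\cup\{0\}$ is a subspace. A basis $s_1,\dots,s_M$ is **adapted** if each of these subspaces is spanned by basis vectors. For such a basis, write $\omega_i=\omega(s_i)$ and
$$\varphi_\omega(z,t)=\max_i\Big(\frac2k\log|s_i(z)|-t\omega_i\Big),\qquad z\in\mathbb T,\ t\ge0.$$
The **threshold** $\nu_y(\omega)$ at $y\in\mathbb T$ is the infimum of the real numbers $\xi$ such that, for some neighborhood $O$ of $y$,
$$\int_O\int_0^\infty e^{-\varphi_\omega(z,t)-\xi t}\,dt\,dz<\infty.$$

Suppose $\omega\le\omega'$. Expanding a basis adapted to $\omega'$ in one adapted to $\omega$ gives $\varphi_{\omega'}\le\varphi_\omega+C$. Thus $\nu_y$ is independent of the basis and monotone in $\omega$.

The definition also gives $\nu_y(0)=0$ and $\nu_y(\lambda\omega+t)=\lambda\nu_y(\omega)+t$ for $\lambda>0$. It follows that $\nu_y$ is $1$-Lipschitz in the supremum metric and lies between $\min\omega$ and $\max\omega$. It equals $\min\omega$ if the monomials form an adapted basis. As a function of $y$, it is upper semicontinuous.

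Any two flags of subspaces have a common adapted basis. Hence so do any two weights.

**Lemma 4.3.** *Let $\omega''$ be the weight with values $\omega_i+\omega_i'$ on a basis adapted to both $\omega$ and $\omega'$. Then $\nu_y(\omega'')\ge\nu_y(\omega)+\nu_y(\omega')$.*

*Proof.* After adding constants, we may assume that all values are positive. Put $p=\lfloor\nu_y(\omega'')\rfloor$, and let $\mathbb D$ be the unit disc. On $O\times\mathbb D^2$, with $O$ a small ball about $y$, consider the psh function
$$\Phi(z,\tau,\tau')=\max_i\Big(\frac2k\log|s_i(z)|+\omega_i\log|\tau|^2+\omega_i'\log|\tau'|^2\Big).$$
Since $p+1>\nu_y(\omega'')$, the substitution $t=-\log|\tau|^2$ shows that $\tau^p$ is square integrable against $e^{-\Phi}$ on the hyperplane $\tau=\tau'$. Extend it to a square integrable function $\sum F_{ab}(z)\tau^a\tau'^b$.

Then $\sum_{a+b=p}F_{ab}=1$, so $F_{ab}(y)\ne0$ for some pair with $a+b=p$. The function $\Phi$ does not depend on the arguments of $\tau$ and $\tau'$. By Parseval's identity, the single term $F_{ab}\tau^a\tau'^b$ is square integrable against $e^{-\Phi}$.

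Because $\Phi\le\varphi_\omega(z,-\log|\tau|^2)$, we get $\nu_y(\omega)\le a+1$. Likewise $\nu_y(\omega')\le b+1$. Hence
$$\nu_y(\omega)+\nu_y(\omega')\le\nu_y(\omega'')+2.$$
Apply this to $\lambda\omega$ and $\lambda\omega'$, divide by $\lambda$, and let $\lambda\to\infty$. $\square$

**Lemma 4.4.** *Under the hypotheses of Theorem 4.1, for large $k$ there is a weight $\omega$ such that $\nu_y(\omega)<\nu_{\mathbf 1}(\omega)$ for all but finitely many $y\in\mathbb T$.*

*Proof.* Define
$$\mathcal G_y(\omega)=\nu_y(\omega)-\frac1M\sum_i(\omega_i+\omega_i^2).$$
This function is continuous and bounded above on the space of weights, which is complete in the supremum metric. By Lemma 4.3, the midpoint $\bar\omega$ of two weights in a common adapted basis satisfies
$$\mathcal G_y(\bar\omega)\ge\tfrac12\mathcal G_y(\omega)+\tfrac12\mathcal G_y(\omega')+\frac{\|\omega-\omega'\|_\infty^2}{4M}.$$
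Maximizing sequences are therefore Cauchy, and $\mathcal G_y$ has a unique maximizer $\omega^y$.

We show next that $\max\mathcal G_{\mathbf 1}>0$. Consider the weight $\omega^\circ=-\operatorname{ord}/k$, where $\operatorname{ord}$ is the order of vanishing at $\mathbf 1$. For large $t$, the function $\varphi_{\omega^\circ}(\cdot,t)$ is bounded above, uniformly in $t$, on the ball $\|z-\mathbf 1\|\le e^{-t/2}$. This ball has volume $ce^{-nt}$, so $\nu_{\mathbf 1}(\omega^\circ)\ge-n$.

Let $S$ be the mean of $\operatorname{ord}(s_i)/k$ over an adapted basis. Multiplication by one monomial turns all elements of $\mathcal V$ into polynomials of degree at most $k\ell$ in each variable, and preserves orders. The lowest homogeneous parts at $\mathbf 1$ of the basis vectors of any given order are linearly independent. Counting monomials in $z-\mathbf 1$ and using Jensen's inequality, we find
$$Me^{-\lambda S}\le\sum_ie^{-\lambda\operatorname{ord}(s_i)/k}\le\Big(\sum_{0\le j\le k\ell}e^{-\lambda j/k}\Big)^n.$$
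After division by $k^n$, the right side tends to $((1-e^{-\lambda\ell})/\lambda)^n$. For a suitable $\lambda$, the volume hypothesis then gives $S>n$ for large $k$. Thus
$$\mathcal G_{\mathbf 1}(\varepsilon\omega^\circ)\ge\varepsilon(S-n)-O(\varepsilon^2)>0$$
for small $\varepsilon>0$. Weights adapted to the monomials have $\mathcal G_{\mathbf 1}\le0$, so $\omega^{\mathbf 1}$ is not one of them.

Now let $\eta$ be a translation of $\mathbb T$, or the automorphism defined by $\eta(z)^a=z^{\gamma a}$ for some $\gamma\in\Gamma$. Composition with $\eta$ preserves $\mathcal V$. Setting $(\eta_*\omega)(s)=\omega(s\circ\eta)$, we have $\mathcal G_{\eta(y)}(\eta_*\omega)=\mathcal G_y(\omega)$. Hence $\max\mathcal G_y$ does not depend on $y$, and uniqueness gives $\omega^{\eta(y)}=\eta_*\omega^y$.

It follows that $H=\{y:\omega^y=\omega^{\mathbf 1}\}$ is the group of translations fixing $\omega^{\mathbf 1}$, and that $H$ is $\Gamma$-invariant. The lattice
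$$\{a\in\mathbb Z^n:y^a=1\text{ for all }y\in H\}$$
is then $\Gamma$-invariant as well, so its rank is $0$ or $n$. If the rank were $0$, distinct monomials would give distinct characters of $H$. Every $H$-invariant subspace of $\mathcal V$ would be spanned by monomials, and $\omega^{\mathbf 1}$ would be adapted to them. Hence the rank is $n$, and $H$ is finite.

For $y\notin H$ we have $\mathcal G_y(\omega^{\mathbf 1})<\mathcal G_y(\omega^y)=\mathcal G_{\mathbf 1}(\omega^{\mathbf 1})$. This proves the lemma with $\omega=\omega^{\mathbf 1}$. $\square$

*Proof of Theorem 4.1.* Take $\omega$ from Lemma 4.4. Choose a shell $\Sigma=\{r\le\|z-\mathbf 1\|\le2r\}$, with $r<1/2$, that avoids the exceptional points. By upper semicontinuity, there is $\xi$ with
$$\max_{y\in\Sigma}\nu_y(\omega)<\xi<\nu_{\mathbf 1}(\omega).$$
Put $\psi(z)=\inf_{t>0}(\varphi_\omega(z,t)+\xi t)$.

Since $\varphi_\omega$ is uniformly Lipschitz in $t$, we have $e^{-\psi}\le C\int_0^\infty e^{-\varphi_\omega-\xi t}dt$. So $e^{-\psi}$ is integrable on $\Sigma$, and $\psi$ is psh by the minimum principle. For $\xi'>\xi$ we have $\int_0^\infty e^{-\varphi_\omega-\xi't}dt\le e^{-\psi}/(\xi'-\xi)$. So $e^{-\psi}$ is not integrable on any neighborhood of $\mathbf 1$. Finally, with $u_j=\log|z_j|^2$ and $h_{\mathcal K}$ the support function,
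$$\psi(z)\le\varphi_\omega(z,0)\le h_{\mathcal K}(u)+C.$$

Fix $w\in\mathbb R^n$ and $\varepsilon>0$. The function
$$\sigma=\varepsilon\sqrt{1+\|u\|^2}+\langle w,u\rangle+\sum_ju_j$$
is strictly psh on $\mathbb T$. Let $\chi$ be smooth, equal to one for $\|z-\mathbf 1\|\le r$ and to zero for $\|z-\mathbf 1\|\ge2r$. Solve $\bar\partial h=\bar\partial\chi$ with $\int|h|^2e^{-\psi-\sigma}<\infty$.

Near $\mathbf 1$, the function $h$ is holomorphic, and nonintegrability forces $h(\mathbf 1)=0$. Thus $\chi-h$ is holomorphic on $\mathbb T$, is not zero, and is square integrable against $e^{-h_{\mathcal K}(u)-\sigma}$. By Parseval's identity, some monomial $z^a$ in its Laurent series is square integrable too. In the variables $u$, this says that
$$\int_{\mathbb R^n}\exp\Big(\langle a-w,u\rangle-h_{\mathcal K}(u)-\varepsilon\sqrt{1+\|u\|^2}\Big)du<\infty.$$
If $\operatorname{dist}(a-w,\mathcal K)>\varepsilon$, the exponent would tend to infinity on an open cone. Hence $w+\mathcal K$ is within $\varepsilon$ of $\mathbb Z^n$. Let $\varepsilon\to0$ and use compactness. $\square$

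**4.2. The optimal exponent for closed paths.**

**Theorem 4.5.** *Let $f$ be a closed analytic frame path without a constant coordinate. Then $\mathcal E_N(f)\le\exp(-c\sqrt N)$ for all sufficiently large primes $N$.*

*Proof.* We first adjust the sum of the coefficients. Let $\bar f$ be the mean of the $f_j$, and put $G=\frac1N\sum_j(f_j-\bar f)(f_j-\bar f)^T$. Since no coordinate is constant, $G$ has a positive definite limit. The numbers
$$e_j=1-\langle G^{-1}\bar f,f_j-\bar f\rangle$$
are therefore bounded. They satisfy $\sum e_j=N$ and $\sum e_jf_j=0$.

Given $x\in X$, choose $|\tau|\le1/N$ so that the numbers $y_j=\langle x,f_j\rangle+\tau e_j$ sum to an odd integer. Then $\sum y_jf_j=S_Nx$. As $N$ is odd, we can write $y=q^0+2w$, where $q^0$ has odd integer entries and $w$ lies in
$$W=\{v\in\mathbb R^N:\textstyle\sum v_j=0\}.$$

Fix $2<\ell<3-\mu$, and put $\mathcal Q=W\cap[-\ell/2,\ell/2]^N$. Dropping the last entry identifies $W$ with $\mathbb R^{N-1}$ and $W\cap\mathbb Z^N$ with $\mathbb Z^{N-1}$. By the Brunn–Minkowski inequality, $\mathcal Q$ is the largest section of the cube parallel to $W$. Its Euclidean volume is thus at least $\ell^{N-1}/\sqrt N$, and its volume in the new coordinates is at least $\ell^{N-1}/N$.

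Let $P$ be the orthogonal projection onto the sampled sines and cosines of frequencies $1,\dots,D$, where $D=\lfloor\sqrt N\rfloor$. For $0<\delta<1$, put
$$\mathcal K=\{v\in\mathcal Q:\|Pv\|\le2\delta\sqrt N\}.$$
The image under $P$ of the uniform measure on $\mathcal Q$ has an even log-concave density, supported in the ball of radius $2\sqrt N$. This density is nonincreasing along rays, so $\operatorname{vol}\mathcal K\ge\delta^{2D}\ell^{N-1}/N$. Since $\beta(\ell)<\ell$, the volume exceeds $\beta(\ell)^{N-1}$ for $\delta=e^{-c\sqrt N}$ with $c$ small.

The cyclic shift preserves $\mathcal K$ and the lattice. Its characteristic polynomial on $W$ is $1+z+\dots+z^{N-1}$, which is irreducible over $\mathbb Q$ because $N$ is prime. Theorem 4.1 gives $a\in W\cap\mathbb Z^N$ with $v=a-w\in\mathcal K$.

The vector $q=q^0+2a=y+2v$ has odd integer entries of modulus at most $\mu+C/N+\ell<3$. Hence $q\in\{\pm1\}^N$.

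The Fourier partial sum of $f$ of degree $D$ approximates $f$ within $Ce^{-cD}$, and $v$ annihilates constants. Consequently,
$$\Big\|\sum_jq_jf_j-S_Nx\Big\|=2\Big\|\sum_jv_jf_j\Big\|\le CN(\delta+e^{-cD}).$$
Applying $S_N^{-1}$ completes the proof. $\square$

**Theorem 4.6.** *In every dimension there is a closed analytic frame path without a constant coordinate such that, for infinitely many primes $N$,*
$$\mathcal E_N(f)\ge\exp\big(-14\sqrt{N\log N}\big).$$

*Proof.* Let $N$ be a large prime, and put $L=\sqrt{N\log N}$, $D=\lceil L\rceil$ and $R=N^{4+4N/D}$. Let $P$ project orthogonally onto the samples of real trigonometric polynomials of degree at most $D$, now including constants. Put $A=(I-P)+RP$.

We claim that $\|Av\|\ge N^3$ for every nonzero $v\in\mathbb Z^N$. This is clear if $v$ is constant or $\|v\|\ge N^3$. Otherwise the numbers
$$\hat v(l)=\sum_jv_je^{2\pi ijl/N},\qquad1\le l<N,$$
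are the conjugates of a nonzero algebraic integer. Their product has modulus at least one, and each has modulus at most $N^4$. So $|\hat v(l)|\ge N^{-4N/D}$ for some $l\le D$. The claim follows from $\|Pv\|\ge|\hat v(l)|/\sqrt N$.

By the transference theorem [Ban93], the covering radius of a lattice in $\mathbb R^N$ times the length of the shortest nonzero vector of its dual is at most $N/2$. Thus $A^{-1}\mathbb Z^N$ has covering radius at most $1/(2N^2)$. For every $y\in\mathbb R^N$, there is therefore $a\in\mathbb Z^N$ with
$$\|(I-P)(a-y)\|\le1/(2N^2),\qquad\|P(a-y)\|\le R.$$
Let $h$ be the trigonometric polynomial of degree at most $D$ with samples $P(a-y)$. Each $y_j+h(j/N)$ is within $1/(2N^2)$ of an integer. On the strip $|\operatorname{Im}z|\le1$ we have $|h|\le(2D+1)Re^{2\pi D}\le e^{12L}$.

Put $\delta_N=e^{-13L}$, and apply this to $y_j=g(j/N)/\delta_N$ for a real trigonometric polynomial $g$. The function $g+\delta_Nh$ differs from $g$ by at most $e^{-L}$ on the strip, and its samples lie within $\delta_N/(2N^2)$ of $\delta_N\mathbb Z$.

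Start with the path $(\cos2\pi t,\dots,\cos2\pi dt)$, and correct its first component in this way along a sequence of primes. Let the primes grow so quickly that the corrections following any $N$ sum to at most $\delta_N/(2N^2)$. The limit is closed and analytic. If the first prime is large, the total change is small, so no coordinate is constant.

For each chosen $N$, all signed sums of the first component lie within $\delta_N/N$ of $\delta_N\mathbb Z$. Lemma 2.7 with $t=\delta_N/2$ gives $\mathcal E_N(f)\ge c\delta_N/N$, which exceeds $e^{-14L}$ for large $N$. $\square$
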